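# Storage of nearly identical patterns in parity and committee machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-layer tree networks that must give opposite outputs to pairs of gaussian patterns lying at a small angle $\theta$. For the perceptron the capacity per coupling is known to approach $4/3$ as $\theta\to0$. We prove that the parity machine with $K\ge2$ hidden units has capacity $\alpha_c=2+[2\ln(K/2)+o(1)]/\ln(1/\theta)$. The capacity of the committee machine tends to 2 if and only if $K\ge7$. Seven is the first size at which the total influence of the majority function reaches 2. The proofs do not use replicas.

---

A perceptron with $N$ couplings can store $p=2N$ random patterns (Cover 1965, Gardner 1988). López, Schröder and Opper (1995) calculated how this changes when the patterns come in correlated pairs. If two patterns at an angle $\theta$ are to be mapped onto opposite outputs, their formula for $\alpha_c=p/N$ reads

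$$\alpha_c^{-1}=\frac34-\frac{\theta}{2\pi}.\tag{1}$$

They traced the limit $4/3$ to two conditions. The separating hyperplane has to pass between the two patterns, which uses up one dimension, and it has to have the right orientation, which uses up half a dimension. Equation (1) was later obtained by counting (Rotondo *et al* 2020) and extended to other structured data (Chung *et al* 2018, Borra *et al* 2019), always for a single unit.

Much less is established for networks with hidden threshold units. For uncorrelated patterns, replica calculations give capacities of the parity and committee machines that exceed 2 and increase with the number of units (Barkai *et al* 1990, 1992, Engel *et al* 1992, Monasson and Zecchina 1995). Rigorous upper bounds are due to Mitchison and Durbin (1989) and Stojnic (2023). For unfavourably placed patterns, Sontag (1997) proved that about two patterns per parameter cannot be exceeded, while the construction of Baum (1988) achieves one in a fully connected network. Bounds in terms of the distance between patterns (Rajput *et al* 2021) concern orders of magnitude only.

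López *et al* expected committee and parity machines to behave much like the perceptron. There is, however, one new freedom. Some hyperplane must still pass between the members of every close pair, but the network can choose which one. In this letter we ask whether this choice can remove the cost of the orientation altogether, and how many hidden units are needed for that.

The network has $K$ hidden units with disjoint receptive fields of $M$ inputs, so that $N=KM$. A pattern $\xi=(\xi_1,\dots,\xi_K)$ is mapped onto $F(\tau_1,\dots,\tau_K)=\pm1$, where $\tau_k=\operatorname{sign}(J_k\cdot\xi_k)$ and $J_k\in\mathbb R^M$. The parity machine has $F=\prod_k\tau_k$. The committee machine has $F=\operatorname{sign}\sum_k\tau_k$ with $K=2r+1$. The $p=2n$ patterns are

$$\xi^\mu_\pm=\cos(\theta/2)\,x^\mu\pm\sin(\theta/2)\,v^\mu,\qquad\mu=1,\dots,n,\tag{2}$$

with independent standard gaussian vectors $x^\mu,v^\mu\in\mathbb R^N$. They are *stored* if, for some couplings, no hidden field vanishes and every $\xi^\mu_\pm$ has output $\pm1$. For odd $F$ this corresponds to the overlap $R=-\cos\theta$ of López *et al*.

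Put $n=\lfloor\alpha N/2\rfloor$ and let $M\to\infty$. Let $\alpha_c^-$ be the supremum of the $\alpha$ for which the probability of storage tends to 1, and $\alpha_c^+$ the infimum of those for which it tends to 0. Every statement about $\alpha_c$ below holds for both. The number $K$ is fixed, and $\theta\to0$ is taken after $M\to\infty$. The symbol $o(n)$ refers to the limit in $M$, while $o(1)$ and $O(\cdot)$ refer to the limit in $\theta$.

Some special cases show what to expect. At $\theta=\pi/2$ the patterns are uncorrelated, and at $\theta=0$ not even one pair can be stored. For very small $\theta>0$ a hyperplane can pass through about $M$ pairs, which suggests $n\le N$. At $n=N$ there are about $K^n$ ways of distributing the pairs among the units. A pair is stored if its unit is correctly oriented and is pivotal, meaning that flipping it flips $F$. Let $I$ be the *total influence* of $F$, the mean number of pivotal units for uniformly random $\tau$ (O'Donnell 2014). For our two machines one then expects $(I/2)^n$ successful distributions. The parity machine has $I=K$. The committee machine has

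$$I=Kt_r,\qquad t_j=\binom{2j}{j}4^{-j},$$

which gives $I=1,\frac32,\frac{15}8,\frac{35}{16}$ for $K=1,3,5,7$.

This count is only a guide. We shall prove the following three statements.

**(A)** *For every non-constant $F$,*

$$\alpha_c\le2+\frac{2\ln(I/2)+o(1)}{\ln(1/\theta)}.\tag{3}$$

*If $I<2$, then $\limsup_{\theta\to0}\alpha_c<2$. For the committee machine this upper limit is below $1.91$ when $K=3$ and below $1.99$ when $K=5$.*

**(B)** *For the parity machine with $K\ge2$,*

$$\alpha_c=2+\frac{2\ln(K/2)+o(1)}{\ln(1/\theta)}.\tag{4}$$

**(C)** *For the committee machine with $K\ge7$ there is a constant $c_K>0$, with $c_K\ge\ln(I/2)-1.12$, such that*

$$\alpha_c\ge2+\frac{2c_K+o(1)}{\ln(1/\theta)}.\tag{5}$$

We begin with (A). As in Mitchison and Durbin (1989) we sum over internal representations, but we weight each with the probability that it can be realized.

Prescribe the states $\tau^\mu_\pm$ of one hidden unit on all patterns. The signed patterns $\tau_+^\mu\xi^\mu_+$ and $\tau_-^\mu\xi^\mu_-$ have correlation $\cos\phi_\mu$, where $\phi_\mu=\theta$ if the two states agree and $\phi_\mu=\pi-\theta$ otherwise. Their matrix can be written as $\Sigma^{1/2}\Gamma$, with $\Sigma$ block diagonal and $\Gamma$ a standard gaussian $2n\times M$ matrix. If the states can be realized, the range of $\Gamma$ meets the cone $\Sigma^{-1/2}\mathbb R_+^{2n}$ outside the origin. This cone is a product of plane wedges with openings $\pi-\phi_\mu$.

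We use the conic Crofton formula (see Amelunxen *et al* 2014). Let a closed convex cone in $\mathbb R^{2n}$, not a subspace, have intrinsic volumes $\mathsf v_j$. A uniformly random subspace of dimension $M<2n$ meets it outside the origin with probability $2\sum_{i\ge1\text{ odd}}\mathsf v_{2n-M+i}$. For $0<z<1$ this is at most $2z^{-M}\sum_j\mathsf v_jz^{2n-j}$, a bound which is trivially valid for $M\ge2n$ as well. The last sum factorizes over products of cones, and our wedges have $(\mathsf v_0,\mathsf v_1,\mathsf v_2)=(\frac{\phi}{2\pi},\frac12,\frac{\pi-\phi}{2\pi})$. Hence the states are realizable with probability at most

$$2z^{-M}\prod_\mu\frac{1+z}2\Big(1-\frac{\phi_\mu}\pi+\frac{\phi_\mu}\pi z\Big).\tag{6}$$

Put $\nu=[\theta/\pi+(1-\theta/\pi)z]/(1+z)$. Each factor in (6) is $(1+z)^2$ times the probability of $(\tau_+^\mu,\tau_-^\mu)$ when $\tau_+^\mu$ is uniform and is flipped with probability $\nu$ to give $\tau_-^\mu$. Under this noise on all $K$ units, $F(\tau_+)=1=-F(\tau_-)$ has probability at most $\nu I/2$, as one sees by flipping the units one at a time. Different units see independent inputs. Summing over the representations with correct outputs therefore gives

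$$\Pr(\text{stored})\le2^Kz^{-N}\Lambda^n,\qquad\Lambda=\frac I2(1+z)^{2K-1}\Big(z+\frac\theta\pi\Big).\tag{7}$$

Thus $\alpha_c\le2\ln z/\ln\Lambda$ whenever $\Lambda<1$. The choice $z=\theta\ln(1/\theta)$ yields (3). If $I<2$, a small fixed $z$ gives $\lim_{\theta\to0}\Lambda<z$ and hence a limit below 2. The values $z=10^{-2}$ for $K=3$ and $z=10^{-3}$ for $K=5$ give the numbers in (A). For $K=1$, letting $z\to1$ after $\theta\to0$ returns $4/3$.

We now turn to the lower bounds. Fix a real constant $c$, let $g$ be a standard gaussian variable with density $\varphi$, and set

$$\epsilon=\tan\frac\theta2,\quad\ell=\ln\frac1\epsilon,\quad\kappa=\ell^{-2},\quad w=\frac{\epsilon\kappa}2,\quad P=\Pr(|g|\le w),\quad\delta=\frac c\ell.\tag{8}$$

Note that $\ln(1/P)\sim\ell\sim\ln(1/\theta)$. Take $n=Kn_0$ pairs. Each unit will use $M_0=\lceil(1-\delta)n_0\rceil$ inputs to find an approximate solution, and $M_1=\lceil\sqrt\epsilon\,n_0\rceil$ further inputs to correct it. If this succeeds with probability tending to 1, monotonicity in $n$ and $M$ gives

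$$\alpha_c\ge\frac2{1-\delta+\sqrt\epsilon}=2+\frac{2c+o(1)}{\ln(1/\theta)}.\tag{9}$$

For unit vectors $J_k\in\mathbb R^{M_0}$, let $h_k^\mu=J_k\cdot x_k^\mu$ and $u_k^\mu=J_k\cdot v_k^\mu$, using the first $M_0$ inputs only. The hidden states on pair $\mu$ are $\operatorname{sign}(h_k^\mu\pm\epsilon u_k^\mu)$. An *assignment* $a$ allots a unit $a(\mu)$ to each pair so that every unit receives $n_0$ pairs. There are $K^ne^{-o(n)}$ assignments. Let $E(J,a)$ be the event that the following conditions hold, the first two for every $\mu$ with $k=a(\mu)$.

1. $|h_k^\mu|\le w$.
2. For the parity machine, $|u_k^\mu|\ge\kappa$ and $\operatorname{sign}u_k^\mu\prod_{l\ne k}\operatorname{sign}h_l^\mu=1$. For the committee machine, $u_k^\mu\ge\kappa$ and $\sum_{l\ne k}\operatorname{sign}h_l^\mu=0$.
3. $\sum_\mu\sum_{l\ne a(\mu)}(\Delta_l^\mu)^2\le K\epsilon^3n$, where $\Delta_l^\mu=\max\{0,\epsilon|u_l^\mu|+w-|h_l^\mu|\}$.
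4. For the committee machine only, $|\sum_\mu u_l^\mu|\le n^{2/3}$ for every unit $l$.

Condition 4 removes the tendency of all solutions to point along $\sum_\mu v^\mu$. It is a version of the balancing of Achlioptas and Peres (2004). With the uniform probability measure $dJ$ on the product of spheres, put

$$Z=\sum_a\int dJ\;\mathbf 1_{E(J,a)}.$$

We first show that, for small $\theta$, the bound (9) follows from

$$\Pr(Z>0)\ge e^{-o(n)}.\tag{10}$$

The use of concentration to improve such an estimate goes back to Frieze (1990), and correcting a perceptron with reserved inputs to Kim and Roche (1998).

Call a data set $(x,v)$ on the first $M_0$ inputs *robust* if it is stored by unit vectors $J_k$ with $|h_k^\mu\pm\epsilon u_k^\mu|\ge w$ for all $\mu,k$. Let $D$ be the Euclidean distance from our data to the closed set of robust data. On $E(J,a)$, adding $\operatorname{sign}(h_l^\mu)\Delta_l^\mu J_l$ to $x_l^\mu$ for all $l\ne a(\mu)$ produces robust data. So $Z>0$ implies $D\le(K\epsilon^3n)^{1/2}$. Since $D$ is 1-Lipschitz, gaussian concentration gives $\Pr(|D-\mathbb ED|\ge t)\le2e^{-t^2/2}$. Together with (10), this shows that $D\le2(K\epsilon^3n)^{1/2}$ with probability tending to 1.

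Take the couplings of a nearest robust data set. For each unit, the $2n$ fields $(h,u)$ on the true data differ from the robust ones by a vector $d$ with $\|d\|_2\le D$. The reserved inputs of the unit form a standard gaussian $2n\times M_1$ matrix $\Gamma$. By the theorem of Kashin (1977) and Garnaev and Gluskin (1984), see also Foucart and Rauhut (2013), there is an absolute constant $C_0$ such that, with probability tending to 1, every $\psi$ with $\Gamma^T\psi=0$ obeys

$$\|\psi\|_2\le C_0\sqrt{\ln(2en/M_1)/M_1}\;\|\psi\|_1.$$

By duality, the reserved couplings $\tilde J$ can be chosen so that

$$\|d+\Gamma\tilde J\|_\infty=\max\{d\cdot\psi:\Gamma^T\psi=0,\ \|\psi\|_1\le1\}=O(\epsilon^{5/4}\ell^{1/2}).$$

This is less than $w/2$ for small $\theta$. All hidden states then agree with the robust ones, and every pair is stored.

It remains to establish (10), for which we use $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$. Let $H(b)=\Pr(g\ge b)$ and $m(b)=\varphi(b)/H(b)$, and recall that $0<m'<1$. For the committee machine with $K\ge7$, define $\lambda>0$ by

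$$K\lambda=m(\zeta)=:m_*,\qquad\zeta=\lambda+\kappa.\tag{11}$$

Since $m(b)\le\sqrt{2/\pi}+b$ for $b\ge0$, we have for small $\theta$

$$\zeta\le0.134,\qquad1/H(\zeta)\le9/4,\qquad\varphi(\zeta)\ge0.395,\qquad m_*\le0.9.\tag{12}$$

The probability of $E(J,a)$ does not depend on $J$ or $a$, and satisfies

$$\Pr(E)\ge e^{-o(n)}\times\begin{cases}[PH(\kappa)]^n&\text{(parity)},\\[2pt] [Pt_rH(\zeta)e^{K\lambda^2/2}]^n&\text{(committee)}.\end{cases}\tag{13}$$

For the parity machine the bracket is the probability of conditions 1 and 2 for one pair. For the committee machine we first shift the mean of every $u_l^\mu$ to $-\lambda$. On condition 4 the density of the original law with respect to the shifted one is $e^{nK\lambda^2/2+o(n)}$. Under the shifted law, given conditions 1 and 2, the sum $\sum_\mu u_l^\mu$ has mean $n_0m_*-n\lambda=0$, so condition 4 holds with probability tending to 1. In both cases condition 3 follows from the law of large numbers, because the conditional mean of $\Delta^2$ is at most $\frac2{3\sqrt{2\pi}}\mathbb E(\epsilon|u|+w)^3<\epsilon^3$.

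For the second moment take $(J,a)$ and $(J',a')$, with overlaps $q_k=J_k\cdot J_k'\in(-1,1)$. Write

$$s_k=\sqrt{1-q_k^2},\qquad\tilde s_k=\max(s_k,P),\qquad\rho_k=\frac2\pi\arcsin q_k,\qquad\|\rho\|^2=\sum_k\rho_k^2.$$

Here $\rho_k$ is the correlation of $\operatorname{sign}h_k^\mu$ and $\operatorname{sign}h_k'^\mu$. As a function of $\omega=1-s$, the quantity $\rho^2=(16/\pi^2)\arcsin^2\sqrt{\omega/2}$ is a power series with positive coefficients, and it equals 1 at $\omega=1$. Hence

$$\rho^2\le\frac8{\pi^2}\omega+\Big(1-\frac8{\pi^2}\Big)\omega^2\le1-s.\tag{14}$$

We also have $|q|\le\frac\pi2|\rho|$ and $\tilde s\le s+Pq^2$.

Drop condition 3. If both assignments allot a pair to unit $k$, then

$$\Pr(|h_k|\le w,\ |h_k'|\le w)\le P\Pr(|g|\le w/s_k)\le P^2/\tilde s_k.$$

If only $a$ does, the event $|h_k|\le w$ is independent of $\operatorname{sign}h_k'$, by the symmetry $(h_k,h_k')\to-(h_k,h_k')$. We obtain, uniformly in the overlaps, a bound of the form

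$$\frac{\Pr(E\cap E')}{\Pr(E)^2}\le e^{o(n)+n_0\sum_kV_k}\prod_k\Big(\frac{A_k}{\tilde s_k}\Big)^{n_{kk}}\prod_{k\ne l}B_{kl}^{\,n_{kl}},\tag{15}$$

where $n_{kl}$ counts the pairs with $a(\mu)=k$ and $a'(\mu)=l$. The factors are as follows.

For the parity machine $V_k=0$. Also $B_{kl}=1$, since for such a pair $u_k$ and $u'_l$ are independent of each other and of all $h$ and $h'$. Let $\chi=\mathbf 1\{|u_k|\ge\kappa\}$ and $1+\gamma=1/\mathbb E\chi=1+O(\kappa)$. As $\chi$ is even, its Hermite expansion gives $\mathbb E\chi\chi'\le(\mathbb E\chi)^2(1+\gamma q_k^2)$. Given $|u_k|$ and $|u_k'|$, the mean of $\operatorname{sign}(u_ku_k')$ has the sign of $q_k$, so $|\mathbb E\,\chi\chi'\operatorname{sign}(u_ku_k')|\le|\rho_k|$. We may therefore take

$$A_k=1+\gamma q_k^2+(1+\gamma)^2\,\Pi,\qquad\Pi=\prod_l|\rho_l|.\tag{16}$$

For the committee machine the conditions on $u$ and on $h$ are independent. Shift the means of all $u_k^\mu$ and $u_k'^\mu$ to $-b_k$, where $b_k=\lambda\min(1,1+q_k)$. The density of the original law with respect to the shifted one is $\exp\{[b_k\sum_\mu(u_k^\mu+u_k'^\mu)+nb_k^2]/(1+q_k)\}$, and $b_k/(1+q_k)\le\lambda$. Using condition 4 and then dropping it, we find $A_k=C_kT_k$ and

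$$V_k=K\Big(\frac{b_k^2}{1+q_k}-\lambda^2\Big)+2\ln\frac{H(b_k+\kappa)}{H(\zeta)},\qquad C_k=\frac{\Pr(g,g'\ge b_k+\kappa)}{H(b_k+\kappa)^2}.\tag{17}$$

Here $g,g'$ are standard gaussians with correlation $q_k$. The factors $T_k$ and $B_{kl}$ are the probabilities that both ties in condition 2 occur, divided by $t_r^2$. In particular they lie between 0 and $1/t_r$.

The indicator of a tie among $2r$ signs, divided by $t_r$, has Fourier coefficient zero on sets of odd size. On sets of size $2j$ the coefficient is $(-1)^jf_j$, with $f_j=\binom rj/\binom{2r}{2j}$. Hence

$$T_k=1+\sum_{j=1}^rf_j^2\,\sigma_{2j}^{(k)},\qquad B_{kl}=1+\sum_{j=1}^{r-1}f_j^2\,\sigma_{2j}^{(kl)},\tag{18}$$

where $\sigma_i$ is the elementary symmetric polynomial of degree $i$ in $\rho_1,\dots,\rho_K$, and superscripts indicate omitted variables.

Now sum (15) over all maps $a'$ from pairs to units. The sum factorizes over the pairs. The overlaps are independent, and $q_k$ has density at most $\sqrt{M_0}\,s_k^{M_0-3}\le e^{o(n)}\tilde s_k^{(1-\delta)n_0}$. It follows that

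$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\exp\Big(o(n)+n_0\sup_q\Psi\Big),\qquad\Psi=\Phi+\delta\sum_k\ln\frac1{\tilde s_k},\tag{19}$$

where

$$\Phi=\sum_k(V_k+\ln G_k),\qquad G_k=\frac1K\Big(A_k+\tilde s_k\sum_{l\ne k}B_{kl}\Big).$$

So (10) holds as soon as $\Psi\le0$ for all overlaps.

The term with $\delta$ matters only near $q_k=\pm1$. Fix $0<\eta\le1/2$, call unit $k$ *frozen* if $s_k\le\eta$, and let $K_f$ be the number of frozen units. For $c>0$, a frozen unit contributes at most $\delta\ln(1/P)=c+o(1)$ to this term. Any other unit contributes at most $\delta q_k^2/(2\eta^2)=o(1)\rho_k^2$. Consequently $\Psi\le0$ for small $\theta$ if there are constants $c_1>0$ and $c_2>c$ such that, uniformly in the overlaps,

$$\Phi\le-c_1\|\rho\|^2\qquad\text{and}\qquad\Phi\le-c_2K_f+o(1).\tag{20}$$

The first inequality is used when $K_f=0$ and the second when $K_f\ge1$.

Consider the parity machine first. Put $G_k^0=[1+\Pi+(K-1)s_k]/K\ge1/K$. Since $\Pi\le\|\rho\|^2/K$, equation (16) gives

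$$\Phi\le\sum_k\ln G_k^0+O(\kappa)\|\rho\|^2.$$

For any set $S$ of at least two units, the inequality of the arithmetic and geometric means gives $|S|\,\Pi\le\sum_{k\in S}\rho_k^2$. With (14) and $\ln G\le G-1$ we get

$$\sum_{k\in S}\ln G_k^0\le-\frac{K-2}K\sum_{k\in S}\rho_k^2.\tag{21}$$

For $K=2$ take any $c<0$. As $\ln(1/\tilde s_k)\ge1-\tilde s_k\ge\rho_k^2/2$, we have $\Psi\le[\delta/2+O(\kappa)]\|\rho\|^2$. This is non-positive for small $\theta$, because $\kappa=o(|\delta|)$.

For $K\ge3$, equation (21) gives the first inequality in (20). For the second we claim that, when $\eta\le1/K$,

$$\sum_k\ln G_k^0\le K_f\ln(2/K+\eta).\tag{22}$$

Every frozen unit has $G_k^0\le2/K+\eta$. By (21), this proves the claim unless exactly one unit $k$ is not frozen. That unit has $G_k^0\le1+[\,|\rho_k|-(K-1)\rho_k^2\,]/K$. If $|\rho_k|\ge1/2$, this is at most 1. If $|\rho_k|<1/2$, it is at most $25/24$, but then $\Pi<1/2$ and each frozen unit has

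$$G_l^0\le\frac3{2K}+\eta\le\frac{24}{25}\Big(\frac2K+\eta\Big).$$

This proves (22). Taking $\eta$ small, we obtain (9) for every $c<\ln(K/2)$. Together with (3), this is statement (B).

The committee machine with $K\ge7$ needs more care, since the margin at $K=7$ is small. From $A_k=C_kT_k$ and $\tilde s_k\le s_k+Pq_k^2$ we have

$$K\sum_k(V_k+G_k-1)\le S_1+S_2+S_3+O(P)\|\rho\|^2,\tag{23}$$

where

$$S_1=\sum_k\big[KV_k+C_k-1-(K-1)(1-s_k)\big],$$

$$S_2=\sum_kC_k(T_k-1),\qquad S_3=\sum_ks_k\sum_{l\ne k}(B_{kl}-1).$$

To estimate $S_1$ we drop the index $k$ and show that

$$KV+C-1\le0.9\,q^2.\tag{24}$$

Let $\zeta'=b+\kappa\in[0,\zeta]$. The Hermite expansion of the step function at $\zeta'$ gives $C=1+\sum_{j\ge1}a_j^2q^j$, with

$$a_1=m(\zeta'),\qquad a_2^2=\tfrac12a_1^2\zeta'^2,\qquad\sum_{j\ge1}a_j^2=\frac1{H(\zeta')}-1,\qquad\sum_{j\ge2\text{ even}}a_j^2=\frac1{2H(\zeta')}-1.$$

The last two identities come from evaluating the series at correlations $\pm1$.

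If $q\ge0$, then $\zeta'=\zeta$ and $KV=-m_*^2q/(1+q)$. The linear terms cancel, which is the purpose of condition 4, and

$$KV+C-1\le q^2\Big[\frac{m_*^2}{1+q}+a_2^2+q\Big(\frac1{H(\zeta)}-1-m_*^2-a_2^2\Big)\Big].$$

The bracket is convex in $q$. At $q=0$ it equals $m_*^2(1+\zeta^2/2)<0.82$. At $q=1$ it equals $X-1-\frac12\varphi(\zeta)^2X^2$ with $X=1/H(\zeta)$. By (12) this is at most $X-1-0.078X^2<0.86$.

If $q<0$, then $\zeta-\zeta'=\lambda|q|$. Since $(\ln H)'=-m$, equation (17) gives $KV\le m_*^2|q|$. Furthermore $C-1\le-m(\zeta')^2|q|+q^2/8$ and $m_*^2-m(\zeta')^2\le2m_*\lambda|q|\le|q|/4$. This completes the proof of (24).

With $q^2=\omega(2-\omega)$, the term of unit $k$ in $S_1$ is at most $-(K-2.8)\omega-0.9\,\omega^2$. For $K\ge7$,

$$(K-2.8)+0.9\,\omega\ge(K-1.9)\Big[\frac8{\pi^2}+\Big(1-\frac8{\pi^2}\Big)\omega\Big].$$

Indeed both sides are affine in $\omega$, they agree at $\omega=1$, and the inequality holds at $\omega=0$. By (14),

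$$S_1\le-(K-1.9)\|\rho\|^2.\tag{25}$$

For $S_2$ we need $C_k\le1+\frac54|\rho_k|$. At a fixed threshold,

$$\partial_q\Pr(g,g'\ge\zeta')=(2\pi s)^{-1}e^{-\zeta'^2/(1+q)}.$$

Thus $C\le1$ for $q\le0$. For $q\ge0$ the derivative $dC/d\rho=e^{-\zeta^2/(1+q)}/4H(\zeta)^2$ is increasing, so $C$ lies below the chord $1+\rho\,(1/H(\zeta)-1)$. The bound follows from (12).

In $S_2$ and $S_3$ we may now replace every $\rho_k$ by $|\rho_k|$. Let $y=(K^{-1}\sum_k|\rho_k|)^2$, so that $Ky\le\|\rho\|^2$. Maclaurin's inequality states that $\sigma_i\le\binom Ki y^{i/2}$. Put

$$\beta_j=f_j^2\binom{2r}{2j}=\frac{t_jt_{r-j}}{t_r}.$$

This sequence is log-convex and symmetric. Hence $\beta_r=1$, and $\beta_j\le\beta_1=r/(2r-1)$ for $1\le j<r$.

From $\sum_k\sigma_{2j}^{(k)}=(K-2j)\sigma_{2j}$ and $\sum_k|\rho_k|\sigma_{2j}^{(k)}=(2j+1)\sigma_{2j+1}$ we get

$$S_2\le K\Big(1+\frac54\sqrt y\Big)\sum_{j=1}^r\beta_jy^j.\tag{26}$$

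For $S_3$ we use $\sum_{l\ne k}\sigma_{2j}^{(kl)}=(2r-2j)\sigma_{2j}^{(k)}\le(2r-2j)\sigma_{2j}$, together with $\sum_ks_k\le K(1-y)$ from (14). This gives

$$S_3\le K^2(1-y)\sum_{j=1}^{r-1}\beta_j\frac{2r-2j}{2r-2j+1}\,y^j\le\frac{K^2}2\,y\,(1-y^{r-1}),\tag{27}$$

since each coefficient in the sum is at most $r(2r-2)/(2r-1)^2<1/2$. Altogether $S_2+S_3\le\|\rho\|^2\max_{[0,1]}Q$, where

$$Q(y)=\Big(1+\frac54\sqrt y\Big)\sum_{j=1}^r\beta_jy^{j-1}+\frac K2(1-y^{r-1}).$$

We now check that $\max Q<K-1.9$. For $K=7$ we have $(\beta_1,\beta_2,\beta_3)=(\frac35,\frac35,1)$, and $\sqrt y\le(1+y)/2$ gives

$$Q(y)\le4.475+1.35\,y-1.5\,y^2+0.625\,y^3.$$

The derivative of this cubic has no real root, so $Q\le4.95<5.1$.

For $K\ge9$ we have $\beta_j\le4/7$ when $1\le j<r$. With $Y=y^{r-1}$, concavity gives $y^{j-1}\le1-\frac{j-1}{r-1}(1-Y)$. Therefore

$$Q\le\frac97\Big[r-1-\frac{r-2}2(1-Y)\Big]+\frac94Y+\frac K2(1-Y).$$

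The right-hand side is affine in $Y$, with endpoint values $\frac{23}{14}r+\frac12$ and $\frac97(r-1)+\frac94$. For $r\ge4$ both are smaller than $2r-0.9=K-1.9$.

By (23) and (25) there is thus a $c_1>0$ such that, for small $\theta$,

$$\Phi\le\sum_k(V_k+G_k-1)\le-c_1\|\rho\|^2.\tag{28}$$

A frozen unit has $|\rho_k|\ge2/3$, so (20) holds with $c_2=4c_1/9$.

For large $K$ there is a better choice of $c_2$. Apply $\ln G\le(G-1)+(1+\ln G)$ to the frozen units and $\ln G\le G-1$ to the others. Then (28) gives $\Phi\le\sum_{\text{frozen}}(1+\ln G_k)$. Once $P\le\eta$, a frozen unit has $G_k\le9/(4I)+\eta/t_r$. Taking $\eta$ small, we can use any $c_2<\ln(4I/9)-1$. Hence (5) holds with

$$c_K=\max\{4c_1/9,\ \ln(4I/9)-1\},$$

and $1+\ln(9/8)<1.12$ completes the proof of (C).

To summarize, a hidden layer can remove the entire cost of orienting the hyperplanes. The capacity for nearly identical patterns then tends to 2 instead of $4/3$, and no further number of hidden units raises this limit. Two units suffice in the parity machine, whereas the committee machine needs exactly seven.

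The approach to the limit also differs from that of the perceptron. The correction in (1) is linear in $\theta$. For parity machines with $K\ge3$ and committee machines with $K\ge7$ it is positive and of order $1/\ln(1/\theta)$. Its coefficient is $2\ln(K/2)$ for the parity machine. For the committee machine, (3) and (5) with $I\sim\sqrt{2K/\pi}$ place it within a bounded distance of $\ln K$.

We have not determined the limiting capacities of the committee machines with three and five units, nor the exact coefficient for $K\ge7$. It would also be of interest to treat overlapping receptive fields and to find out whether the solutions, whose existence is shown here, can be reached by an efficient learning rule.
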